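# Transpose-Free Co-Clustering for Large-Scale Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized spectral co-clustering reads a directed network through products with its adjacency matrix and with the transpose. The first kind of product takes one number from each node, computed from its outgoing links. The second needs the incoming links, which nodes often do not hold. We ask what can be achieved without them. Under the stochastic co-block model with a constant signal-to-noise ratio, we consider all interactive protocols in which nodes know only their outgoing links and broadcast a vanishing fraction of the bits that describe the network. We prove a lower bound on their misclustering rates for any numbers of row and column clusters. It is attained with $O(\log n)$ forward products in the symmetric two-block model, and in every model once a vanishing fraction of the labels is known. When expected out-degrees are equal, it yields a sharp threshold set by the *spectral radius* of the centered population matrix. Above the threshold, $O(\log^2 n)$ bits per node suffice for non-trivial clustering. Below it, a constant fraction of the whole network must be broadcast, however large the singular values are.

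## 1 Introduction

Links in a directed network are usually recorded where they start. A web page contains its hyperlinks and an article contains its references, but neither contains a list of what points to it. Each node thus holds a row of the adjacency matrix $A$, and no node holds a column.

Co-clustering groups the nodes once as senders and once as receivers (Dhillon, 2001; Rohe et al., 2016). Guo et al. (2020) accelerate it by random projection and random sampling, and they recommend the projection scheme for its low communication in distributed settings. That scheme treats $A$ and $A^\intercal$ alike. When nodes hold rows, however, the two products have very different costs. For $Ax$, every node announces one number. For $A^\intercal x$, the direct method has every node announce its whole list of links.

This raises a question with no analogue for undirected networks: *does co-clustering need the transpose?* One could try to avoid it with adaptive test vectors, compressed link lists, or nonlinear messages exchanged over many rounds. We allow all of these and answer the question under the stochastic co-block model (ScBM). Our contributions are the following.

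- We bound the misclustering rates of every protocol that broadcasts a vanishing fraction of the network. The bound is the Bayes error of an explicit finite-dimensional Gaussian experiment. Neither the number of rounds nor the computation is restricted.

- We locate the threshold for non-trivial clustering. It depends on the eigenvalues of the population matrix, and hence on how the sending and receiving clusters overlap. The singular values, which govern spectral co-clustering, do not depend on this overlap.

- We show that a short transpose-free iteration attains the bound in the two-block model, and in general when a vanishing fraction of the labels is known.

### 1.1 Related works

Zhang and Tang (2022) refine the statistical analysis of the randomized SVD, and Zhou and Amini (2020) obtain optimal co-clustering rates. Both assume access to rows and columns. Tao (2013) describes the outlying eigenvalues of low-rank perturbations of i.i.d. matrices, and Coste and Stephan (2021) cluster directed networks with eigenvectors of $A$. The positive half of our threshold follows their idea. The main new result is that no other cheap use of the rows does better.

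Three lines of work on lower bounds are closest; see Table 1.

The first counts matrix–vector products, for symmetric spiked matrices (Simchowitz et al., 2018) and more recently without the transpose (Dereziński et al., 2026; Halikias et al., 2026; Chen et al., 2026). The transpose-free lower bounds concern worst-case problems of linear algebra.

The second studies estimation under communication constraints (Braverman et al., 2016; Han et al., 2018). Chen and Grossman (2019) use our access model for planted cliques. Step 4 in the proof of Theorem 1 is a version of the Fisher information argument from this literature. It is not sufficient here, because each machine is also a coordinate of the unknown parameter. What a node reveals about its row label is informative about its column label, which helps all other nodes in the next round. The threshold comes from this feedback.

The third shows that approximate message passing is optimal among first-order methods with boundedly many iterations (Celentano et al., 2020; Montanari and Wu, 2022). We obtain an exact error for a class that is defined only by its communication.

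**Table 1.** Lower bounds closest to this work.

| | Algorithms covered | Input | Conclusion |
|---|---|---|---|
| Dereziński et al.; Halikias et al. | Forward products | Worst case | Number of products |
| Braverman et al.; Han et al. | Interactive protocols | I.i.d. samples | Order of the error |
| Celentano et al. | $O(1)$ first-order steps | Gaussian models | Exact error |
| Theorems 1–3 | Interactive protocols | ScBM | Exact error, sharp threshold |

Section 2 defines the protocols and the algorithm. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. The study is theoretical, and all proofs are in the appendices.

## 2 Transpose-free co-clustering

### 2.1 A review of random projection

The random-projection-based spectral co-clustering (RP-SCC) of Guo et al. (2020) draws Gaussian test matrices $\Omega$ and $\Gamma$. It orthonormalizes $(AA^\intercal)^qA\Omega$ and $(A^\intercal A)^qA^\intercal\Gamma$, computes an SVD in these bases, and applies $k$-means. Their analysis uses the power parameter only through $n^{1/q}=O(1)$, so $q$ of order $\log n$ is enough. Half of the products in the two sketches involve $A^\intercal$.

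### 2.2 Out-link protocols

**Definition 1 (Out-link protocol).** Node $i$ knows the row $A_{i\ast}$, and all nodes see a common board. At each step the content of the board determines a node. That node writes one bit, which is an arbitrary function of its row and the board. The output is a function of the final board. Public and private coins are allowed, and the model parameters are known. The *cost* is the maximum total number of bits written.

This is the blackboard model of communication. A product $Ax$ reported to $O(\log n)$ bits per entry costs $O(n\log n)$. The random sampling scheme of Guo et al. (2020) is also an out-link protocol, and so is any adaptive combination of sampling and forward products.

### 2.3 A transpose-free algorithm

Let $p$ be the baseline edge probability, and put
$$\sigma=\sqrt{np(1-p)},\qquad \tilde A=(A-p\mathbf 1\mathbf 1^\intercal)/\sigma .$$
A product with $A$ gives the product with $\tilde A$. Step 1 below applies to every model. Steps 2 and 3 are written for the two-block model of Section 3.1, whose population eigenvalue is $\phi>1$.

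- *Step 1:* Draw $\omega\sim\mathcal N(0,I_n)$ and compute $x=\tilde A^q\omega$.
- *Step 2:* Rescale $x$ to a vector $\xi^0$ with $\|\xi^0\|^2=n\phi^2(\phi^2-1)$. For $0\le t<q'$, set $\xi^{t+1}=\phi\tilde A\tanh(\xi^t)$.
- *Step 3:* Output ${\rm sgn}(\xi^{q'})$ as both the row labels and the column labels.

## 3 Theoretical analysis

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, $e_k$ for the coordinate vectors, and $\varrho(\cdot)$ for the spectral radius.

**Definition 2 (ScBM with random labels).** Fix a matrix $\Delta\in\mathbb R^{K^y\times K^z}$ and a probability matrix $\pi=(\pi_{kl})$ of the same size, with positive marginals $\pi^y$ and $\pi^z$. The labels $g_i=(y_i,z_i)$ are i.i.d. with law $\pi$. Given the labels, the entries of $A$ are independent and
$$A_{ij}\sim{\rm Bernoulli}(B_{y_iz_j}),\qquad B_{kl}=p+\sigma\Delta_{kl}/n .$$

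Loops are allowed, to shorten the formulas. Throughout, $p=p_n$ satisfies
$$p\le 1/2,\qquad np/\log n\to\infty. \tag{C1}$$
Let $H_n=n^2h(p)$, where $h(p)\asymp p\log(e/p)$ is the binary entropy. With high probability, the whole network can be written on the board with $O(H_n)$ bits. Under (C1), $n\log^2n=o(H_n)$.

With the membership matrices $Y$ and $Z$,
$$\tilde A=Y\Delta Z^\intercal/n+W, \tag{3.1}$$
where, given the labels, $W$ has independent centered entries of variance $(1+o(1))/n$. Thus $\Delta$ measures the signal in units of the noise. It is fixed but may be arbitrarily large. The non-zero spectrum of the first term is described in the limit by the $K^y\times K^y$ matrix
$$M=\Delta\pi^\intercal .$$
For the threshold we also assume that all row clusters have expected out-degree $np$, since unequal out-degrees are already informative. This reads
$$M\mathbf 1=0. \tag{C2}$$

Our running example is the *two-block model*. Here $k,l\in\{\pm1\}$, $\Delta_{kl}=\lambda kl$ and $\pi_{kl}=(1+\rho kl)/4$, with $\lambda>0$ and $0\le\rho\le1$. A fraction $(1-\rho)/2$ of the nodes send with one cluster and receive with the other. The singular value of the signal is $\lambda$, and its eigenvalue is $\phi=\lambda\rho$.

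The bounds involve a single label $(y,z)\sim\pi$. For a $K^y\times K^y$ matrix $S\succeq0$, suppose that we observe $\xi\sim\mathcal N(Se_y,S)$. The posterior of $y$ is the probability vector
$$\eta_S(\xi)_k\ \propto\ \pi^y_k\exp(\xi_k-S_{kk}/2). \tag{3.2}$$
A probability vector $\eta$ for $y$ induces the vector $m(\eta)_l=\sum_k\eta_k\pi_{kl}/\pi^y_k$ for $z$. The Bayes errors are
$$\mathcal E^y(S)=1-\mathbb E\max_k\eta_S(\xi)_k,\qquad \mathcal E^z(S)=1-\mathbb E\max_l m(\eta_S(\xi))_l .$$
Put $u(\eta)=\Delta m(\eta)$ and define
$$F(S)=\mathbb E\big[u(\eta_S(\xi))\,u(\eta_S(\xi))^\intercal\big],\qquad \Sigma=\Delta\,{\rm diag}(\pi^z)\Delta^\intercal .$$
For $\epsilon>0$, let $S^\epsilon$ be the limit of the iteration $S\mapsto F(S)+\epsilon I$ started at $0$. Finally, let $S^\star=\lim_{\epsilon\downarrow0}S^\epsilon$.

**Lemma 1.** *These limits exist, and the following hold.*

*(1) $F$ is continuous and increasing. $\mathcal E^y$ and $\mathcal E^z$ are continuous and decreasing.*

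*(2) If $F(S)\prec S$, then $S^\star\preceq S$.*

*(3) If (C2) holds and $\varrho(M)<1$, then $S^\star=0$.*

*(4) In the two-block model, let $s^\star$ be the largest solution of*
$$s=\phi^2\psi(s),\qquad \psi(s)=\mathbb E\tanh(s+\sqrt s\,G),\quad G\sim\mathcal N(0,1).$$
*Then $s^\star>0$ if and only if $\phi>1$. With $\Phi$ the standard normal distribution function,*
$$\mathcal E^y(S^\star)=\Phi(-\sqrt{s^\star}),\qquad \mathcal E^z(S^\star)=\frac{1-\rho}2+\rho\,\Phi(-\sqrt{s^\star}). \tag{3.3}$$

The map $F$ describes one ideal round. If the board holds an observation of quality $S$ for each node, then multiplying $\tilde A$ by the resulting posterior means gives observations of quality $F(S)$.

### 3.2 Limits of out-link protocols in ScBMs

Let $r(\hat y,y)$ be the fraction of misclustered nodes, minimized over permutations of the cluster names.

**Theorem 1.** *Suppose (C1) holds. If $(\hat y,\hat z)$ is the output of an out-link protocol of cost $o(H_n)$, then*
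$$\liminf_{n\to\infty}\mathbb E\,r(\hat y,y)\ge\mathcal E^y(S^\star),\qquad \liminf_{n\to\infty}\mathbb E\,r(\hat z,z)\ge\mathcal E^z(S^\star). \tag{3.4}$$
*This remains true if the protocol is given the labels of $o(n)$ nodes, chosen independently of the labels and the network.*

Equivalently, beating either rate by a fixed margin costs at least $cH_n$ bits for some $c>0$. Up to a constant factor, this is the cost of broadcasting the entire network.

The next theorem gives the threshold. For $x\neq0$, we measure its correlation with the row clusters by
$${\rm cor}(x)=\frac{\big\|\sum_i x_i(e_{y_i}-\pi^y)\big\|}{\sqrt n\,\|x\|}.$$

**Theorem 2.** *Suppose (C1) and (C2) hold.*

*(1) If $\varrho(M)<1$, then ${\rm cor}(x)\to0$ in probability for the output $x$ of any out-link protocol of cost $o(H_n)$. On neither side can such a protocol asymptotically beat assigning all nodes to the largest cluster.*

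*(2) If $\varrho(M)>1$, there is $c_1$ such that $x=\tilde A^q\omega$ with $q=\lceil c_1\log n\rceil$ has the following property. For each $\varepsilon>0$ there is $c>0$ with $\liminf_n\mathbb P({\rm cor}(x)\ge c)\ge1-\varepsilon$. The cost is $O(n\log^2n)$.*

In a dense network, the communication per node therefore jumps from $O(\log^2n)$ to $\Omega(n)$ as $\varrho(M)$ falls below one.

### 3.3 Performance of the transpose-free algorithm in ScBMs

**Theorem 3.** *Suppose (C1) holds. In each case below, both rates in (3.4) are attained with $O(\log n)$ forward products, at cost $O(n\log^2n)$.*

*(1) The model is the two-block model, and no labels are given. For $\phi>1$, Steps 1–3 attain (3.3) with $q$ as in Theorem 2 and $q'\to\infty$ slowly.*

*(2) The model is any ScBM, and each label is given independently with probability $\delta_n$, where $\delta_n\to0$ slowly enough.*

Theorem 1 covers both cases, so (3.4) gives the exact optimal rates in each.

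## 4 Discussions

**On the price of the transpose.** In the two-block model with large $\lambda$, the bounds of Guo et al. (2020) give RP-SCC the misclustering rate $O(\lambda^{-2})$ for every $\rho$. If $\rho\le1/\lambda$, every out-link protocol of cost $o(H_n)$ has rate $1/2$.

The gap can occur even when the two clusterings coincide. Take three equally likely clusters, $y_i=z_i$, and $\Delta=\lambda(1,0,-1)^\intercal(1,-2,1)$. The left singular vector of the signal separates all three clusters, and its singular value is $2\lambda/\sqrt3$. Yet $M^2=0$, so Theorem 2(1) applies for every $\lambda$.

**On the receiving clusters.** The experiment (3.2) informs us about $z$ only through $y$. In (3.3), the column error is therefore at least $(1-\rho)/2$, however large $\lambda$ is. The optimal rule copies the estimated row labels, so it makes no attempt to find the nodes whose sending and receiving roles differ.

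**On the number of products.** Suppose that products are reported to $O(\log n)$ bits per entry. Below the threshold, any adaptive transpose-free method needs $\Omega(nh(p)/\log n)$ products, whereas $O(\log n)$ suffice above it. Some limit on precision is necessary, since one exact product with $(1,2,4,\dots)^\intercal$ determines a binary matrix.

## 5 Conclusion

Cheap co-clustering from outgoing links is governed by the eigenvalues of the population matrix. Products with the transpose give access to its singular values, and interaction among the senders cannot replace them at low cost.

Some cases remain open. Outside the two-block model, we have not settled $\varrho(M)=1$, nor shown that (3.4) is attained without any given labels. We also do not treat bounded degrees, diverging $\Delta$, or machines that each hold many rows.

## Appendix A. Proofs for the lower bound

Constants $c$ and $C$ may change between lines. By Lemma 4, there is $C_0$ such that $\|\tilde A\|\le C_0$ with probability tending to one.

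### A.1 Proof of Lemma 1

Continuity follows from (3.2). Let $\xi$ and $\xi'$ be conditionally independent observations with matrices $S$ and $S'$. Their sum is sufficient and is an observation with matrix $S+S'$. Hence
$$\eta_S(\xi)=\mathbb E[\eta_{S+S'}(\xi+\xi')\mid\xi]. \tag{A.1}$$
Since $m$ and $u$ are linear, Jensen's inequality gives (1). Also $F\preceq\Sigma$. The iterates defining $S^\epsilon$ are therefore increasing and bounded, and they are monotone in $\epsilon$. So both limits exist, and $F(S^\epsilon)=S^\epsilon-\epsilon I$.

If $F(S)\prec S$, then $F(S)+\epsilon I\preceq S$ for small $\epsilon$, and all iterates stay below $S$. This proves (2).

Let $D={\rm diag}(\pi^y)$, so that $u(\eta)=MD^{-1}\eta$. Taylor expansion gives
$$D^{-1}\eta_S(\xi)=\mathbf 1+\xi-\langle\pi^y,\xi\rangle\mathbf 1+O(\|\xi\|^2+\|S\|).$$
Under (C2), it follows that $F(S)=MSM^\intercal+O(\|S\|^{3/2})$ as $S\to0$. If $\varrho(M)<1$, then $X=\sum_{t\ge0}M^t(M^t)^\intercal$ satisfies $X-MXM^\intercal=I$. Thus $F(aX)\prec aX$ for all small $a>0$, and (2) gives (3).

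For (4), let $b=(1,-1)^\intercal$. Adding a multiple of $\mathbf 1\mathbf 1^\intercal$ to $S$ does not change the law of the posterior. For $S=sbb^\intercal$, the posterior mean of $y$ is $\tanh(sy+\sqrt sG)$, whose second moment is $\psi(s)$. Hence $F(sbb^\intercal)=\phi^2\psi(s)bb^\intercal$, and the iteration becomes $s\mapsto\phi^2\psi(s)+\epsilon/2$. By Lemma 7, $S^\star=s^\star bb^\intercal$, and $s^\star>0$ exactly when $\phi>1$. The sign of the posterior mean is a Bayes estimate of both $y$ and $z$, which gives (3.3). ∎

### A.2 Proof of Theorem 1

We attach a matrix $S_t$ to the board after $t$ bits. It moves by $O(1/n)$ per bit, and we show that it asymptotically satisfies $S\preceq F(S)$. It therefore cannot cross $S^\epsilon$.

**Set-up.** By averaging, we may fix the coins and the set $J_0$ of nodes with given labels. Pad the protocol to exactly $b_n=o(H_n)$ bits. Let $\Pi_t$ consist of the labels in $J_0$ and the first $t$ bits. The matrices consistent with $\Pi_t$ form a product set $R_{1,t}\times\dots\times R_{n,t}$, with one factor per row. Each bit changes at most one factor.

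For $a\in\{0,1\}^n$, put $\tilde a=(a-p\mathbf 1)/\sigma$. Let $\mu_v$ be the law of independent ${\rm Bernoulli}(p+\sigma v_j/n)$ variables. Its density with respect to $\mu_0$ is
$$L_v(a)=\prod_j(1+\tilde a_jv_j).$$
Given the labels, row $i$ has law $\mu_{v^{y_i}}$, where $v^k_j=\Delta_{kz_j}$. Under $\mu_0$, the variable $\tilde a_j$ has mean $0$, variance $1/n$ and modulus at most $1/\sigma\to0$. Hence, for each fixed integer $m$, positive or negative,
$$\mu_0(L_v^m)=O(1)\quad\text{whenever }\|v\|_\infty=O(1). \tag{A.2}$$
Write $\nu_{i,t}=\mu_0(\,\cdot\mid R_{i,t})$.

Independently of everything else, draw a uniform node $\iota$ and i.i.d. ${\rm Bernoulli}(\delta)$ variables $\chi_1,\dots,\chi_n$. Let $\mathcal F_t$ be generated by $\Pi_t$, $\chi$ and the labels $g_j$ with $\chi_j=1$. Revealing a few labels to simplify a posterior is a known device (Montanari, 2008; Austin, 2020).

Let $\mathbb Q$ be obtained from the true law $\mathbb P$ by drawing row $\iota$ from $\mu_0$. All other variables are defined by the same rules under both laws. Then $d\mathbb P/d\mathbb Q=L_{v^{y_\iota}}(A_{\iota\ast})$. By (A.2) the two laws are mutually contiguous, so $o_P$ and $O_P$ mean the same under each.

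We use two facts repeatedly.

- **(a)** Let $\tau\le b_n$ be a stopping time of $(\mathcal F_t)$. Given $(\iota,g,\mathcal F_\tau)$, the rows are independent, and row $i$ has its original law conditioned on $R_{i,\tau}$. In particular, row $\iota$ has law $\nu_{\iota,\tau}$ under $\mathbb Q$.
- **(b)** If $\iota$ is independent of $(A,w)$ under $\mathbb P$, then $(\tilde Aw)_\iota=O_P(\|w\|/\sqrt n)$. This follows from $\|\tilde A\|=O_P(1)$, even if $w$ depends on $A$.

**Step 1: two rows consistent with the board are nearly orthogonal.** Let $\tau$ be a stopping time, and let $V_1,\dots,V_n$ be uniformly bounded functions of $(g,\mathcal F_\tau)$. Draw $a,a'$ independently from $\nu_{\iota,\tau}$. We claim that
$$\sum_j\tilde a_j^2V_j=\frac1n\sum_jV_j+o_P(1),\qquad \sum_j\tilde a_j\tilde a'_jV_j=o_P(1). \tag{A.3}$$

For the first claim, (a) lets us replace $a$ by $A_{\iota\ast}$ under $\mathbb Q$. The claim then follows from (b) and the identity $\tilde a_j^2=1/n+(1-2p)\tilde a_j/\sigma$.

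For the second, note that $\sum_i\mathbb E[-\log\mu_{v^{y_i}}(R_{i,b_n})]$ is the entropy of the board given $g$, so it is at most $b_n$. By Cauchy–Schwarz and (A.2), $\mu_{v^k}(R)^2\le C\mu_0(R)$. Since $R_{\iota,\tau}\supseteq R_{\iota,b_n}$, we get
$$-\log\mu_0(R_{\iota,\tau})=o_P(nh(p)).$$
By the first claim, $\|\tilde a'\|^2\le2$ with high probability. Fix such an $a'$ and the weights. For $a\sim\mu_0$, the terms $\tilde a_j\tilde a_j'V_j$ are independent, centered and bounded by $C/\sigma^2$, with total variance at most $C/n$. For fixed $\varepsilon>0$, Lemma 5 gives
$$\mu_0\Big(\Big|\sum_j\tilde a_j\tilde a_j'V_j\Big|>\varepsilon\Big)\le2\exp\{-c\varepsilon\sigma^2\log(1+c\varepsilon/p)\}\le2e^{-c_\varepsilon nh(p)} .$$
Dividing by $\mu_0(R_{\iota,\tau})$ proves the claim.

**Step 2: the sampled labels determine the row likelihoods.** Put $\hat v^k_j=\chi_jv^k_j/\delta$, which is $\mathcal F_0$-measurable. We claim that, for fixed $\delta$ and each $k$,
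$$\max_{t\le b_n}\left|\frac{\nu_{\iota,t}(L_{\hat v^k})}{\nu_{\iota,t}(L_{v^k})}-1\right|=o_P(1). \tag{A.4}$$

Drop the index $k$ and work under $\mathbb Q$. The board does not depend on $\chi$, and $\mathbb E_\chi L_{\hat v}=L_v$. With $a,a'$ drawn independently from $\nu_{\iota,b_n}$, it follows that
$$\mathbb E_{\mathbb Q}\big[\nu_{\iota,b_n}(L_{\hat v}-L_v)^2\big]=\mathbb E_{\mathbb Q}\Lambda,\qquad \Lambda=\mathbb E_\chi[L_{\hat v}(a)L_{\hat v}(a')]-L_v(a)L_v(a').$$
With $V_j=(1/\delta-1)v_j^2$, direct computation gives
$$\Lambda=L_v(a)L_v(a')\left\{\prod_j\Big(1+\frac{\tilde a_j\tilde a_j'V_j}{(1+\tilde a_jv_j)(1+\tilde a'_jv_j)}\Big)-1\right\}.$$
The logarithm of the product is $\sum_j\tilde a_j\tilde a'_jV_j+O(\|\tilde a\|\|\tilde a'\|/\sigma)$, which is $o_P(1)$ by (A.3). Given $g$, each of $a$ and $a'$ has marginal law $\mu_0$. So (A.2) and Cauchy–Schwarz give $\mathbb E_{\mathbb Q}\Lambda^2=O(1)$, and hence $\mathbb E_{\mathbb Q}\Lambda\to0$.

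By (a), $t\mapsto\nu_{\iota,t}(L_{\hat v}-L_v)$ is a $\mathbb Q$-martingale. Doob's inequality shows that its maximal modulus is $o_P(1)$. Also $1/\nu_{\iota,t}(L_v)\le\nu_{\iota,t}(1/L_v)$, and the right side is a nonnegative martingale with bounded mean. This proves (A.4).

From now on, let $\delta\to0$ so slowly that (A.4) still holds and $\delta\sigma\to\infty$.

**Step 3: the stopping time.** Define $\mathcal F_t$-measurable probability vectors $\eta_{i,t}$ and matrices $S_t$ by
$$(\eta_{i,t})_k\propto\pi^y_k\,\nu_{i,t}(L_{\hat v^k}),\qquad S_t=\frac1n\sum_iu(\eta_{i,t})u(\eta_{i,t})^\intercal .$$
Each bit changes at most one $\eta_{i,t}$, so $\|S_{t+1}-S_t\|\le C/n$. Fix $\epsilon>0$, and note that $S_0=F(0)\prec S^\epsilon$. Let $\tau$ be the first time at which $S_t\prec S^\epsilon$ fails, or $b_n$ if there is none. Then
$$S_\tau\preceq S^\epsilon+(C/n)I. \tag{A.5}$$
We now omit $\tau$ from $\mathcal F_\tau$, $R_{i,\tau}$, $\nu_{i,\tau}$ and $\eta_{i,\tau}$.

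**Step 4: the other nodes reveal almost nothing about a typical column.** Let $\bar W_{ij}=\mathbb E[W_{ij}\mid g,\mathcal F]$. The entries of $A$ are independent given $(g,\chi)$. Their conditional mutual informations with the stopped board therefore sum to at most $b_n$. Since $p/2\le B_{kl}\le3p/2$ for large $n$, Lemma 6 gives
$$\sum_{i,j}\mathbb E\bar W_{ij}^2\le\frac{Cb_n}{\sigma^2\log(e/p)}=o(n). \tag{A.6}$$

For $i\ne j$, replacing $z_j$ by $l$ multiplies the probability of $R_i$ by $1+c_{ij}\bar W_{ij}$, where
$$c_{ij}=\frac{\sigma(B_{y_il}-B_{y_iz_j})}{B_{y_iz_j}(1-B_{y_iz_j})}=O(1).$$
By (a), $\mathbb E[\bar W_{ij}\bar W_{i'j}\mid g]=\mathbb E[W_{ij}W_{i'j}\mid g]=0$ for $i\ne i'$. Thus (A.6) shows that both $\sum_{i\ne\iota}c_{i\iota}\bar W_{i\iota}$ and $\sum_{i\neq\iota}\bar W_{i\iota}^2$ are $o_P(1)$. Consequently
$$\prod_{i\ne\iota}(1+c_{i\iota}\bar W_{i\iota})=1+o_P(1).$$

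Replacing $z_\iota$ changes the likelihood of row $\iota$ itself by a factor $1+O(1/\sigma)$. With high probability $\iota\notin J_0$ and $\chi_\iota=0$, so neither the protocol nor the stopping rule reads $g_\iota$. Bayes' rule now gives
$$\mathbb P\big(g_\iota=(k,l)\mid\iota,g_{-\iota},\mathcal F\big)\propto\pi_{kl}\,\nu_\iota(L_{v^k})\,(1+o_P(1)), \tag{A.7}$$
$$\mathbb P\big(g_\iota=(k,l)\mid\iota,g_{-\iota},\mathcal F,A_{\iota\ast}\big)\propto\pi_{kl}\,L_{v^k}(A_{\iota\ast})\,(1+o_P(1)). \tag{A.8}$$

**Step 5: the posterior is close to a product measure.** Let $\gamma_i(k,l)=(\eta_i)_k\pi_{kl}/\pi^y_k$, an $\mathcal F$-measurable law. By (A.4) and (A.7), the expected total variation distance between $\gamma_i$ and $\mathbb P(g_i\in\cdot\mid g_{-i},\mathcal F)$ tends to zero on average over $i$. By convexity, the same holds for $\mathbb P(g_i\in\cdot\mid g_{<i},\mathcal F)$ and for $\mathbb P(g_i\in\cdot\mid\mathcal F)$.

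We use the sequential coupling of Marton (1986). For each $i$, take a maximal coupling of $\mathbb P(g_i\in\cdot\mid g_{<i},\mathcal F)$ and $\gamma_i$. With fresh randomness, draw its second coordinate $g_i'=(y_i',z_i')$ given that its first coordinate is $g_i$. Under $\mathbb P$,
$$g'\mid\mathcal F\ \sim\ \bigotimes_i\gamma_i,\qquad \mathbb E\,\#\{i:g_i'\ne g_i\}=o(n). \tag{A.9}$$
Fact (a) remains true if we also condition on $g'$.

**Step 6: the unexplained part of a row is Gaussian.** Put $w_j=\Delta e_{z'_j}-u(\eta_j)$. Under $\mathbb P$ and given $\mathcal F$, these vectors are independent, centered and bounded. By (A.9), their average covariance is $\bar V=\Sigma-S_\tau+o_P(1)$. Define
$$T=\sum_j\tilde A_{\iota j}\Delta e_{z_j},\qquad \xi=\sum_j\tilde A_{\iota j}u(\eta_j),\qquad \zeta=\sum_j\tilde A_{\iota j}w_j .$$
By (b) these are tight, and by (b) and (A.9) we have $T=\xi+\zeta+o_P(1)$. Taylor expansion and (A.3) give
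$$\log L_{v^k}(A_{\iota\ast})=T_k-\Sigma_{kk}/2+o_P(1). \tag{A.10}$$

Fix $\alpha,\beta\in\mathbb R^{K^y}$ and set
$$\Xi(a)=e^{\mathrm i\sum_j\tilde a_j\beta^\intercal w_j}-e^{-\beta^\intercal\bar V\beta/2},\qquad \Theta=\int e^{\mathrm i\sum_j\tilde a_j\alpha^\intercal u(\eta_j)}\,\Xi(a)\,\nu_\iota(da).$$
We show that $\Theta=o_P(1)$ by the two-sample argument of Diaconis and Freedman (1984). We have
$$\mathbb E[|\Theta|^2\mid\iota,\mathcal F]\le\iint\Big|\mathbb E\big[\Xi(a)\overline{\Xi(a')}\mid\mathcal F\big]\Big|\,\nu_\iota(da)\,\nu_\iota(da').$$
Let $V_j={\rm Var}(\beta^\intercal w_j\mid\mathcal F)$. Uniformly over $\|t\|=O(1)$ and $\|t\|_\infty\le2/\sigma$, Taylor expansion gives
$$\mathbb E\big[e^{\mathrm i\sum_jt_j\beta^\intercal w_j}\mid\mathcal F\big]=e^{-\sum_jt_j^2V_j/2}+o(1).$$
Apply this with $t=\tilde a$, $\tilde a'$ and $\tilde a-\tilde a'$, and use (A.3). The integrand, which is bounded, tends to zero in probability. Hence $\Theta=o_P(1)$.

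**Step 7: the limiting experiment.** Take any subsequence along which $(S_\tau,y_\iota,\eta_\iota,\xi,\zeta)$ converges in law under both $\mathbb P$ and $\mathbb Q$. Denote the limit by $(S,y,\eta,\xi,\zeta)$. The matrix $S$ may be random.

By (a) and Step 6, in the $\mathbb Q$-limit $\zeta$ has law $\mathcal N(0,\Sigma-S)$ given $(S,y,\eta,\xi)$. By (A.2) and (A.10), the $\mathbb P$-limit has density $\exp(\xi_y+\zeta_y-\Sigma_{yy}/2)$ with respect to the $\mathbb Q$-limit. So in the $\mathbb P$-limit, in which we work from here on,
$$\zeta\mid(S,y,\eta,\xi)\ \sim\ \mathcal N\big((\Sigma-S)e_y,\ \Sigma-S\big). \tag{A.11}$$

Given $g$, the vectors $\sum_j\tilde A_{ij}\Delta e_{z_j}$ are independent over $i$ and asymptotically $\mathcal N(\Sigma e_{y_i},\Sigma)$. Their empirical law, taken jointly with $y_i$, thus has a deterministic limit. Since $S_\tau$ does not depend on $\iota$, the pair $(y,\xi+\zeta)$ is independent of $S$. Moreover $y\sim\pi^y$ and $\xi+\zeta\mid y\sim\mathcal N(\Sigma e_y,\Sigma)$. Dividing characteristic functions and using (A.11), we obtain
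$$\xi\mid(S,y)\ \sim\ \mathcal N(Se_y,S). \tag{A.12}$$

The variables $S_\tau$, $\eta_\iota$ and $\xi$ are determined by the conditioning in (A.8), and so is $T$ up to $O(1/\sigma)$. Hence (A.8) and (A.10) give
$$\mathbb P(y=k\mid S,\eta,\xi,\zeta)\propto\pi_k^y\,e^{\xi_k+\zeta_k-\Sigma_{kk}/2}.$$
By (A.11) and Bayes' rule, the same probability is proportional to $\mathbb P(y=k\mid S,\eta,\xi)\,e^{\zeta_k-(\Sigma-S)_{kk}/2}$. Therefore $\mathbb P(y=\cdot\mid S,\eta,\xi)=\eta_S(\xi)$. Step 5 also gives $\mathbb P(y=\cdot\mid S,\eta)=\eta$. Together these yield
$$\eta=\mathbb E[\eta_S(\xi)\mid S,\eta]. \tag{A.13}$$

The definition of $S_\tau$ implies $S=\mathbb E[u(\eta)u(\eta)^\intercal\mid S]$. Jensen's inequality, (A.12) and (A.13) now give $S\preceq F(S)$. By (A.5) and monotonicity, almost surely
$$S\preceq F(S)\preceq F(S^\epsilon)=S^\epsilon-\epsilon I .$$
On the event $\tau<b_n$, the least eigenvalue of $S^\epsilon-S_\tau$ is at most zero. Hence $\mathbb P(\tau<b_n)\to0$. In addition, (A.1), (A.12) and (A.13) show that for every continuous convex function $\varphi$,
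$$\limsup_n\ \mathbb E\,\frac1n\sum_i\varphi(\eta_i)\le\mathbb E\,\varphi(\eta_{S^\epsilon}(\xi^\epsilon)), \tag{A.14}$$
where $\xi^\epsilon$ is an observation with matrix $S^\epsilon$. The subsequence was arbitrary, so both conclusions hold along the full sequence.

**Step 8: the misclustering rates.** On the event $\tau=b_n$, the output is $\mathcal F$-measurable. Fix a permutation of the cluster names. By (A.9) and Chebyshev's inequality, the fraction of nodes at which the permuted $\hat y_i$ equals $y_i$ is at most $n^{-1}\sum_i\max_k(\eta_i)_k+o_P(1)$. There are finitely many permutations, so (A.14) with $\varphi(\eta)=\max_k\eta_k$ gives
$$\liminf_n\mathbb E\,r(\hat y,y)\ge\mathcal E^y(S^\epsilon).$$
For the columns, take $\varphi(\eta)=\max_lm(\eta)_l$. Letting $\epsilon\downarrow0$ proves (3.4). ∎

## Appendix B. Proofs for the threshold and the algorithm

We analyze exact products. Each algorithm below makes $O(\log n)$ steps, and each step enlarges errors by a bounded factor when $\|\tilde A\|\le C_0$. The vector that is normalized has norm at least one with high probability. Rounding to $O(\log n)$ bits per entry therefore changes the final vector by $o(1)$, which gives the stated cost.

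### B.1 Powers of the noise

The proof of the next lemma uses the characteristic polynomial method of Bordenave et al. (2022).

**Lemma 2.** *Fix $\kappa>1$, and let the vectors $u,v$ be independent of $W$ given the labels. Then*
$$\sup_{t\ge1}\kappa^{-t}|u^\intercal W^tv|=O_P(\|u\|\|v\|/\sqrt n),\qquad \sup_{t\ge0}\kappa^{-t}\|W^tv\|=O_P(\|v\|).$$

*Proof.* Condition on the labels and on $u,v$. For complex $s$, let
$$d(s)=\det(I-sW),\qquad N(s)={\rm adj}(I-sW)-d(s)I .$$
Distinct square-free monomials in the entries of $W$ are orthogonal. One of degree $m$ has second moment at most $((1+o(1))/n)^m$. The following polynomials are signed sums of such monomials.

- In $d(s)$ they correspond to families of disjoint cycles. At most $n^m$ have degree $m$.
- In $N_{ij}(s)$ with $i\neq j$, they correspond to a path from $i$ to $j$ together with disjoint cycles. At most $mn^{m-1}$ have degree $m$, and each determines $(i,j)$.
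- In $N_{ii}(s)$ they correspond to cycle families that cover $i$. At most $mn^{m-1}$ have degree $m$.

Uniformly on compact subsets of the open unit disc, we get $\mathbb E|d(s)|^2\le C$ and $\mathbb E|N_{ij}(s)|^2\le C/n$. Use orthogonality off the diagonal and Minkowski's inequality on it. This gives
$$\mathbb E|u^\intercal N(s)v|^2\le C\|u\|^2\|v\|^2/n,\qquad\text{and hence}\qquad\mathbb E\|N(s)v\|^2\le C\|v\|^2 .$$

For fixed $k$, expand $\mathbb E({\rm tr}\,W^k)^2$ over pairs of closed walks. A contributing shape has $e\le k$ distinct edges and $m\le e$ vertices, and it contributes $O(n^{m-e}\sigma^{-2(k-e)})$. Only shapes with $m=e=k$ survive. In these, either both walks traverse the same $k$-cycle, or each goes twice around its own cycle. Hence $\mathbb E({\rm tr}\,W^k)^2\le k+1+o(1)$.

The analytic functions $d$ are tight on the unit disc, and $d(s)=\exp(-\sum_ks^k{\rm tr}(W^k)/k)$ as a formal series. Every subsequential limit thus has the form $\exp(-\sum_ks^kt_k/k)$ with $\mathbb Et_k^2\le k+1$. This series converges almost surely in the disc, so the limit has no zeros. Therefore $\sup_{|s|\le1/\kappa}|d(s)|^{-1}=O_P(1)$.

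Finally, apply Cauchy's formula on $|s|=1/\kappa$ to $\sum_{t\ge1}s^tW^t=N(s)/d(s)$. ∎

### B.2 Forward iterations

Iterations with a fully asymmetric matrix are known to need no Onsager correction; see Gueddari et al. (2025) for general results. We include a proof for our setting.

**Lemma 3.** *Let $(g_i,o_i)$ be i.i.d., where the side information $o_i$ takes finitely many values and is independent of $A$ given the labels. Let $f_t(\cdot,o)$ be Lipschitz maps of $\mathbb R^m$, applied row by row. Set $\xi^0=0$ and $\xi^{t+1}=\tilde Af_t(\xi^t,o)$.*

*For fixed $t$, the empirical law of $(g_i,o_i,\xi^t_i)$ converges in probability, in quadratic Wasserstein distance. In the limit, given the label and side information of a node in row cluster $k$,*
$$\xi^{t+1}\sim\mathcal N\big(\mathbb E[\Delta_{kz}f_t],\ \mathbb E[f_tf_t^\intercal]\big),$$
*where $f_t=f_t(\xi^t,o)$ and the expectations are under the limit at time $t$.*

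*Proof.* Suppose first that the $f_t$ are bounded, and use induction on $t$. Let $X(c)$ be the test matrix at time $t$ when rows 1 and 2 of every test matrix up to that time are overwritten by prescribed values $c$. Here $c$ ranges over a fixed compact set, and the true test matrix is $X(c^\ast)$ for a random $c^\ast$ in that set.

The matrix $X(c)$ does not depend on rows 1 and 2 of $A$. When the remaining rows of $\tilde A$ form a matrix of norm at most $C_0$, we have $\|X(c)-X(c')\|_{\rm F}\le C\|c-c'\|$.

For $i\in\{1,2\}$ and fixed $c$, the vector $\tilde A_{i\ast}(X(c)-X(0))$ then has conditional mean $O(n^{-1/2})$ and variance $O(1/n)$. It is also $C$-Lipschitz in $c$ when $\|\tilde A\|\le C_0$. By a finite net argument, it is $o_P(1)$ uniformly in $c$. Thus
$$\xi_i^{t+1}=\tilde A_{i\ast}X(0)+o_P(1),\qquad i=1,2 .$$
By the central limit theorem and the induction hypothesis, the triples of nodes 1 and 2 are asymptotically independent with the stated law. Exchangeability gives weak convergence of the empirical law.

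The main term above has a bounded fourth moment, and the remainder is bounded when $\|\tilde A\|\le C_0$. So the convergence also holds in Wasserstein distance.

For unbounded $f_t$, clip their values at level $\ell$. The limit laws of the clipped iteration converge to the stated ones as $\ell\to\infty$. By induction and $\|\tilde A\|\le C_0$, the two iterations differ by at most $\varepsilon_\ell\sqrt n$ with high probability, where $\varepsilon_\ell\to0$. ∎

### B.3 Proof of Theorem 2

(1) By Lemma 1, $S^\star=0$, so the statement on misclustering follows from Theorem 1. Scale $x$ so that $\|x\|^2=n$, and use the notation of Section A.2. By (A.9), Cauchy–Schwarz and Chebyshev's inequality,
$${\rm cor}(x)\le\Big(\frac1n\sum_i\|\eta_i-\pi^y\|^2\Big)^{1/2}+o_P(1).$$
Apply (A.14) with $\varphi(\eta)=\|\eta-\pi^y\|^2$ and let $\epsilon\downarrow0$.

(2) Choose $1<\kappa<\beta<\beta'<\varrho(M)$ so that every eigenvalue of $M$ of non-maximal modulus has modulus below $\kappa$. Take $c_1=1/\log(\beta'/\beta)$. Let $E$ be the spectral projection of $M$ onto the eigenvalues of maximal modulus.

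Consider any starting vector $x_0$ that is independent of $W$ given the labels and satisfies $\|x_0\|=O_P(\sqrt n)$. Put $x_t=\tilde A^tx_0$ and $a_t=\Delta Z^\intercal x_t/n$. By (3.1),
$$x_t=W^tx_0+\sum_{s<t}W^{t-1-s}Ya_s. \tag{B.1}$$
Since $\Delta Z^\intercal Y/n\to M$, Lemma 2 gives, uniformly in $t\ge1$,
$$a_t=Ma_{t-1}+f_t,\qquad\|f_t\|\le o_P(1)\Big(\kappa^t+\sum_{s<t}\kappa^{t-s}\|a_s\|\Big). \tag{B.2}$$
For $b\in\{\beta,\beta'\}$, let $\|a\|_b=\max_{t\le q}b^{-t}\|a_t\|$. Then $\|f\|_b\le o_P(1)(1+\|a\|_b)$.

Solve (B.2) forward from time $0$ on the kernel of $E$, and backward from time $q$ on its range. For some $\vartheta<1$, this gives
$$b^{-t}\|(I-E)a_t\|\le C\|a_0\|+C\|f\|_b,\qquad b^{-t}\|Ea_t\|\le C\vartheta^{q-t}b^{-q}\|a_q\|+C\|f\|_b .$$
Consequently
$$\|a\|_b=O_P(1+b^{-q}\|a_q\|),\qquad\|Ea_0\|\le o_P(1)\,(1+b^{-q}\|a_q\|). \tag{B.3}$$

First take $x_0=Yv$, where $EMv\ne0$. Then $Ea_0\to EMv$, and (B.3) with $b=\beta'$ forces $\|a_q\|\ge\beta'^q$ with high probability. So the linear map $x_0\mapsto a_q$ has norm at least $c\beta'^q/\sqrt n$.

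Now take the Gaussian start $x_0=\omega$, which is independent of this map. With high probability $\|a_q\|\ge\beta'^q/n\ge\beta^q$. By (B.3) with $b=\beta$,
$$\max_{t\le q}\beta^{q-t}\|a_t\|=O_P(\|a_q\|). \tag{B.4}$$
Substituting this in (B.1) and (B.2) and using Lemma 2, we obtain
$$\|x_q\|=O_P(\sqrt n\|a_q\|),\qquad \frac{Y^\intercal x_q}n=Da_{q-1}+o_P(\|a_q\|),\qquad Ma_{q-1}=a_q+o_P(\|a_q\|).$$
By (C2), $MD^{-1}\pi^y=0$. Hence
$$MD^{-1}\cdot\frac1n\sum_i(x_q)_i(e_{y_i}-\pi^y)=a_q+o_P(\|a_q\|).$$
It follows that $1/{\rm cor}(x_q)=O_P(1)$, as claimed. ∎

### B.4 Proof of Theorem 3

(1) If $\phi\le1$, both rates equal $1/2$ and there is nothing to prove. Let $\phi>1$, and let $y\in\{\pm1\}^n$ be the vector of row labels. In Section B.3 we now have $Ya_t=\alpha_ty$ for scalars $\alpha_t$. By (B.2) and (B.4), $\alpha_{q-j}/\alpha_q\to\phi^{-j}$ for each fixed $j$. Thus (B.1) and Lemma 2 give, for fixed $J$,
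$$\Big\|\frac{\phi\,x_q}{\alpha_q}-\sum_{j=0}^J\phi^{-j}W^jy\Big\|\le\sqrt n\,\big\{O_P(1)(\kappa/\beta)^J+o_P(1)\big\},$$
where the $O_P(1)$ factor does not depend on $J$. Applying (B.1) and (B.2) to the start $y$ shows that the same sum equals $\phi^{-J}\tilde A^Jy$ up to an error of norm $o_P(\sqrt n)$.

The output of Step 1 is therefore approximated, up to sign and scale, by $J$ linear steps started from the truth. This way of handling a spectral start is due to Mondelli and Venkataramanan (2021).

By Lemma 3 with $o_i=y_i$, the entries of $\tilde A^Jy$ have the limiting law
$$\phi^Jy_i+\Big(\sum_{t<J}\phi^{2t}\Big)^{1/2}G .$$
As $J\to\infty$, the rescaling in Step 2 turns this into $s_0y_i+\sqrt{s_0}\,G$, where $s_0=\phi^2-1$.

Now continue with $q'$ iterations of Step 2, for fixed $q'$. The iteration map is odd and, with high probability, $\phi C_0$-Lipschitz. We may therefore apply Lemma 3 to all $J+q'$ steps and then let $J\to\infty$. Up to a global sign, $\xi^{t}_i$ has the limiting law $s_ty_i+\sqrt{s_t}\,G$, where $G$ is independent of $g_i$ and $s_{t+1}=\phi^2\psi(s_t)$. By Lemma 7, $s_t\to s^\star$. Letting $q'\to\infty$ slowly gives (3.3).

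(2) First reveal each label with a fixed probability $\delta>0$. Set
$$S_0=0,\qquad S_{t+1}=(1-\delta)F(S_t)+\delta\Sigma .$$
In Lemma 3, take $f_t=\Delta e_{z_i}$ at the revealed nodes and $f_t=u(\eta_{S_t}(\xi^t_i))$ at the others.

Suppose that $\xi^t$ has the limiting law $\mathcal N(S_te_y,S_t)$. Then $f_t$ is the conditional mean of $\Delta e_z$ given $(\xi^t,o)$. Hence $\mathbb E[f_tf_t^\intercal]=S_{t+1}$ and $\mathbb E[\Delta_{kz}f_t]=S_{t+1}e_k$. By induction, the supposition holds for all $t$. The Bayes estimates based on $\xi_i^t$ therefore have limiting errors $\mathcal E^y(S_t)$ and $\mathcal E^z(S_t)$.

The matrices $S_t$ increase to a limit $\bar S$, and it remains to show that $\bar S\succeq S^\star$. For every $S$,
$$\Sigma-F(S)=\mathbb E\,{\rm Cov}(\Delta e_z\mid\xi).$$
Posteriors have full support, so the kernel of this matrix is
$$\mathcal K=\{a:a^\intercal\Delta e_l\text{ does not depend on }l\},$$
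whatever $S$ is. Thus $\bar S-F(\bar S)=\delta(\Sigma-F(\bar S))$ vanishes on $\mathcal K$ and is positive definite on $\mathcal K^\perp$.

Let $S'=\bar S+\varepsilon P_{\mathcal K}$, where $P_{\mathcal K}$ is the orthogonal projection onto $\mathcal K$. The difference $F(S')-F(\bar S)$ vanishes on $\mathcal K$ and tends to zero with $\varepsilon$. Hence $F(S')\prec S'$ for small $\varepsilon>0$. Lemma 1(2) gives $S^\star\preceq S'$, and so $S^\star\preceq\bar S$.

Letting $\delta\to0$ and $t\to\infty$ slowly with $n$ completes the proof. ∎

## Appendix C. Auxiliary lemmas

**Lemma 4 (Lei and Rinaldo, 2015, Theorem 5.2).** *Let $X$ be the adjacency matrix of an undirected graph on $N$ nodes with independent edges of probabilities at most $d/N$, where $d\ge c_0\log N$. There is $C=C(c_0)$ such that $\|X-\mathbb EX\|\le C\sqrt d$ with probability at least $1-1/N$.*

We apply it, given the labels, to the bipartite graph with biadjacency matrix $A$.

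**Lemma 5 (Bennett, 1962).** *Let $X_j$ be independent and centered, with $|X_j|\le b$ and total variance at most $v$. Then*
$$\mathbb P\Big(\Big|\sum_jX_j\Big|>\varepsilon\Big)\le2\exp\Big\{-\frac{\varepsilon}{2b}\log\Big(1+\frac{b\varepsilon}v\Big)\Big\}.$$

**Lemma 6 (Ordentlich and Weinberger, 2005).** *For $a\in[0,1]$ and $b\in(0,1)$,*
$${\rm KL}\big({\rm Bernoulli}(a)\,\|\,{\rm Bernoulli}(b)\big)\ge\frac{\log((1-b)/b)}{1-2b}\,(a-b)^2,$$
*where the coefficient is $2$ at $b=1/2$.*

**Lemma 7 (Deshpande et al., 2017).** *The function $\psi$ is increasing and strictly concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=1$. Also $\psi(s)=\mathbb E\tanh^2(s+\sqrt sG)$.*
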